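# Tilings of causal diagrams and the sample size needed to estimate an effect

Claude

*Autonomous unpublished manuscript*

## Summary

A causal diagram determines whether an effect can be found from unlimited data. This paper asks how much data is needed when some variables take very many values. We consider discrete models whose conditional probabilities lie within a fixed factor of uniform. The numbers of values grow as powers of a parameter $k$, and the remaining variables have an arbitrary fixed number of levels. We seek the threshold exponent $s$ at which $k^s$ observations permit uniformly consistent estimation. A graphical condition, the tiling criterion, is proved necessary in every acyclic diagram, with or without latent variables. It gives the exact exponent when all many-valued variables have unknown mechanisms and any two measured ones with two common children are adjacent. It is also exact in every diagram in the sparse range, where each many-valued overlap of two families has more values than there are observations. Elsewhere it gives the exponent within a factor of two. When the only many-valued measured variable is a $k$-valued covariate known to be uniform, an identifiable effect has exponent $1-1/\chi$, where $\chi$ counts tiles and can be the chromatic number of any graph. Computing the exponent is therefore NP-hard.

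*Some key words:* Causal inference; Curse of dimensionality; Graph model; Matching; Minimax lower bound; Sample size.

## 1. Introduction

Pearl (1995) showed how to derive formulae for causal effects from a diagram, and noted in his § 6 that the analysis sets sampling variability aside. The question of which effects have such formulae has since been settled (Tian & Pearl, 2002; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). Our aim is to read from the same diagram the number of observations that an effect requires.

Pearl's opening example illustrates the problem. Fumigants $X$ affect yields $Y$, the eelworm populations $Z_1,Z_2,Z_3$ are measured, and $Z_0$ and $B$ are latent. The arrows are

$$Z_0\to X,\ Z_1,\ B;\qquad X,\ Z_1\to Z_2;\qquad B,\ Z_2\to Z_3;\qquad X,\ Z_2,\ Z_3\to Y. \tag{1}$$

Suppose that each measured population is classified into about $k$ categories. Pearl's formula for the effect then sums over about $k^3$ cells.

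For contrast, consider a treatment with two outcomes,

$$X\to Y_2,\qquad X\leftarrow U\to Y_1,\qquad Y_1\leftarrow Z\to Y_2, \tag{2}$$

where $U$ is latent and $Z$ records which of about $k$ equally likely farms a plot belongs to. The joint effect on $(Y_1,Y_2)$ is not identifiable without $Z$.

For the regular models of § 2, in which treatment and outcomes may have any fixed number of levels, our results give the following conclusions.

(a) In (1) the threshold is $k^2$. Any higher power of $k$ suffices, and no estimator succeeds with a lower power.

(b) In (2) the threshold is $k^{1/2}$. The effect can be estimated although almost every sampled farm contributes a single plot.

The mechanisms for $Z_3$ and $Y$ both involve the pair $(Z_2,Z_3)$. When values of this pair are seldom repeated, an arbitrary function of it behaves like an unmeasured common cause of $Z_3$ and $Y$. The same is true of $Z$ in (2). There, however, the effect can be split into two pieces, which can be observed on two different plots from the same farm. The tiling criterion describes when such a splitting exists and what it costs.

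The closest earlier work concerns adjustment for covariates. Robins & Ritov (1997) showed that an identified effect may not be uniformly estimable when the covariates are sufficiently rich. For one $k$-valued confounder, Zeng et al. (2024) found the minimax rate up to logarithmic factors. They also showed that knowing its distribution does not permit consistent estimation from $k^{1-\beta}$ observations. Choo et al. (2024) gave sample sizes for finding and using adjustment sets. Bhattacharyya et al. (2021) gave upper bounds for learning interventional distributions in diagrams with bounded in-degree and bounded confounded components. The lower bound proved here applies to every diagram, and is attained in the classes described in Theorem 2.

Section 2 sets out the model, § 3 states the criterion, and § 4 applies it. The main proof is in the Appendix.

## 2. Diagrams with many-valued variables

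### 2·1. *Regular models and the exponent*

Let $G$ be a directed acyclic graph on a set $V$ of variables. Each measured variable $v$ has a weight $\alpha_v\in[0,\infty)$ and takes

$$k_v=m\lceil k^{\alpha_v}\rceil$$

values. The integer $m$ stays fixed while $k\to\infty$. A latent variable has weight $\infty$ and any finite number $k_v$ of values. Variables of weight zero are *small* and the others are *large*. We write $\alpha(S)$ for the total weight of a set $S$.

Some measured variables without parents may be known to be uniformly distributed. We call these *design variables*; there need not be any. All other variables are *nodes*, and they form the set $N$. The treatments $X$ and outcomes $Y$ are disjoint sets of small nodes.

Fix $\Gamma>1$. A model is *regular* if every node satisfies

$$\Gamma^{-1}\leqslant q_v:=k_v\,\mathrm{pr}(v\mid pa_v)\leqslant\Gamma .$$

For $A\subseteq N$ let $Q_A=\prod_{v\in A}q_v$. The sign $\int$ denotes the unweighted average over the values of all variables, so $Q_N$ is the joint density.

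Let $D$ consist of $Y$ and the nodes outside $X$ that have a directed path to $Y$ avoiding $X$. The truncated factorisation (Pearl, 1995, § 2·2) gives

$$\mathrm{pr}(y\mid\check x)=m^{|X|}\int Q_D\,I(X=x,\,Y=y). \tag{3}$$

**Definition 1** (*Exponent*). *The effect of $X$ on $Y$ is estimable at $s>0$ if the following holds for every $m$. There is an estimator of all the probabilities (3), based on $n=\lceil k^s\rceil$ independent observations of the measured variables, whose error tends to zero in probability, uniformly over regular models, as $k\to\infty$. The exponent $s^*$ is the infimum of such $s$.*

The infimum of an empty set is $\infty$. The role of the words 'for every $m$' is explained in § 4·3.

### 2·2. *Heavy links and accessible sets*

The family $\mathrm{fa}(v)$ consists of $v$ and its parents, and $\mathrm{fa}(A)$ is the union of the families of members of $A$. A *link* is any pair $e=\{u,v\}$ of distinct nodes. It carries the variables

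$$S_e=\mathrm{fa}(u)\cap\mathrm{fa}(v),$$

and its weight is $\alpha(S_e)$. At a given $s$, a link is *heavy* if its weight exceeds $s$. The *districts* of a set $A\subseteq N$ are the connected components of $A$ under the heavy links between its members.

**Definition 2** (*Accessibility*). *A set of nodes is accessible if it can be obtained from $N$ by finitely many applications of two rules.*

Rule 1. *Delete a node that has no child in the current set.*

Rule 2. *Delete a district of the current set.*

These are the two steps of the identification procedure of Tian & Pearl (2002), with heavy links playing the part of confounding arcs.

**Lemma 1.** *Let $A$ be accessible. If a node $z$ is a parent of a member of $A$, and has a heavy link to a member of $A$, then $z\in A$.*

*Proof.* Every set on the way from $N$ to $A$ contains $A$. Rule 1 therefore cannot remove $z$, and Rule 2 cannot do so without removing a member of $A$. □

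## 3. The tiling criterion

### 3·1. *Necessity and sufficiency*

A *tiling* of a district $C$ of $D$ is a partition of $C$ into nonempty accessible sets, called tiles. A heavy link joining two different tiles is *cut*. A cut link carries no latent variable, since by Lemma 1 such a variable would belong to both tiles.

A sample *realises* a tiling if distinct observations can be assigned to the tiles so that the two observations at the ends of each cut link $e$ agree on $S_e$.

For a measured variable $z$, the cut links that carry $z$ generate an equivalence relation on the tiles. For a nonempty collection $\mathcal S$ of tiles, let $c_z(\mathcal S)$ be the number of classes that meet $\mathcal S$. The *surplus* of $\mathcal S$ is

$$\delta(\mathcal S)=s|\mathcal S|-\sum_{z\ \mathrm{measured}}\alpha_z\{|\mathcal S|-c_z(\mathcal S)\}. \tag{4}$$

The expected number of ways to assign observations to $\mathcal S$, with the agreements that a realisation forces, is of order $k^{\delta(\mathcal S)}$.

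**Definition 3** (*Tiling criterion*). *The criterion holds at $s$ if every district of $D$ has a tiling with $\delta(\mathcal S)\geqslant0$ for all nonempty collections $\mathcal S$ of its tiles. It holds strictly if the tilings can be chosen with all these surpluses positive.*

**Theorem 1.** *Consider regular models on any diagram $G$, and let $s>0$.*

(i) *If the tiling criterion fails at $s$, the effect is not estimable at $s$.*

(ii) *If no link has weight exactly $s$, and every district of $D$ is accessible, the effect is estimable at $s$.*

(iii) *If every link is heavy or has weight zero, and the criterion holds strictly, the effect is estimable at $s$.*

Part (i) is the main result. A sample of size $k^s$ may contain polynomially many groups of observations that agree on a heavy link, and an estimator may use these groups in any way. The proof constructs two priors on regular models under which the effects differ. The two priors give exactly the same distribution to every group of bounded size, unless the group realises a tiling.

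### 3·2. *The value of the exponent*

Let $\sigma$ be the infimum of those $s>0$ at which the tiling criterion holds. Let $\tau$ be the infimum of those at which every district of $D$ is accessible. Thus $\tau$ is $0$, $\infty$ or the weight of a link. Both numbers are determined by the diagram and its weights.

**Theorem 2.** *For regular models on any diagram, $\sigma\leqslant s^*\leqslant\tau\leqslant2\sigma$. Moreover, $s^*=\sigma$ in each of the following cases.*

(a) *No design variable is large, and any two large measured variables that have two common children are adjacent. In this case $s^*=\tau$.*

(b) *The number $\sigma$ is smaller than every positive link weight.*

(c) *All positive finite link weights are equal.*

*Proof.* Theorem 1(i) gives $\sigma\leqslant s^*$. Increasing $s$ slightly does not change the heavy links, so Theorem 1(ii) gives $s^*\leqslant\tau$.

Suppose that the criterion holds at $s$. Two tiles joined by a cut link $e$ have surplus at most $2s-\alpha(S_e)$, so no link of weight above $2s$ is cut. Each district of $D$ at level $2s$ thus lies in one tile, and is a district of that tile at level $2s$. The tile remains accessible at level $2s$, because a district at level $s$ is a union of districts at level $2s$. Rule 2 now shows that each district of $D$ at level $2s$ is accessible. Hence $\tau\leqslant2\sigma$.

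In case (a), suppose that a link $e=\{u,v\}$ is cut. Its large variables are measured nodes. Any two of them are adjacent: either one is $u$ or $v$ and the other is its parent, or both are parents of $u$ and $v$. The last of them in a causal ordering, $z$ say, therefore has all of them in its family. So $z$ equals $u$ or is a heavily linked parent of $u$, and likewise for $v$. By Lemma 1, $z$ lies in both tiles, which is impossible. No link can be cut, and $\sigma=\tau$.

In case (b), the heavy links are the same for all $s$ below the least positive link weight, and the surpluses increase strictly with $s$. Theorem 1(iii) thus applies to all $s$ slightly above $\sigma$.

In case (c), let $w$ be the common weight. If $\sigma<w$, apply (b). Otherwise the criterion can hold only for $s\geqslant w$. Every heavy link then carries a latent variable and cannot be cut, so again $\sigma=\tau$. □

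Case (a) covers every diagram without large design variables in which the large measured variables are pairwise adjacent.

The number $\tau$ can be computed in polynomial time. For each threshold and each district $C$ of $D$, apply Rules 1 and 2 for as long as this is possible without deleting a member of $C$. If the process stops at $F\neq C$, then $F$ is connected and every node of $F\setminus C$ has a child in $F$. No sequence of rules preserving $C$ can then remove a first member of $F$, so $C$ is inaccessible. Such a pair $(C,F)$ is the counterpart, for heavy links, of the hedge of Shpitser & Pearl (2006).

## 4. Examples

### 4·1. *Eelworms and mediators*

In (1), give $Z_1,Z_2,Z_3$ positive weights $\alpha_1,\alpha_2,\alpha_3$. No two of them have two common children, so Theorem 2(a) applies.

The links of infinite weight connect $Z_0,B,X,Z_1$ and $Z_3$. The link $\{Z_3,Y\}$ has weight $\alpha_2+\alpha_3$, and $\{Z_1,Z_2\}$ has weight $\alpha_1$. If either is heavy, the district of $D$ containing $Z_0$ also contains a child of $X$. It is then inaccessible by Lemma 1.

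If neither is heavy, only the links of infinite weight are heavy. The districts of $D$ are then $\{Z_2\}$, $\{Y\}$ and $\{Z_0,B,Z_1,Z_3\}$. The first two are districts of $N$. The third is obtained by deleting the first two and then $X$. Hence

$$s^*=\max(\alpha_1,\ \alpha_2+\alpha_3).$$

Pearl observed that confounding between $Z_3$ and $Y$ would destroy identification. A sample with too few observations for the cells of $(Z_2,Z_3)$ has the same consequence for estimation.

Next, let $X\to Y$, and let $X\leftarrow Z_i\to W_i\to Y$ for $i=1,\ldots,p$, where the $Z_i$ and $W_i$ are nodes of weight one. Every back-door set has at least $p$ members. Yet no link has weight above one, and Theorem 2(a) gives $s^*=1$. If the $W_i$ are removed and each $Z_i$ points directly to $Y$, the link $\{X,Y\}$ has weight $p$. The exponent is then $p$, by Theorem 1 and Lemma 1.

### 4·2. *One many-valued covariate*

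**Corollary 1.** *Suppose that $Z$, of weight one, is the only large measured variable, and that $\tau<\infty$. If $Z$ is a node, then $s^*$ is $0$ or $1$. If $Z$ is a design variable, then*

$$s^*=1-1/\chi,$$

*where $\chi$ is the least number such that, for $s<1$, every district of $D$ has a tiling with at most $\chi$ tiles. If some district has no tiling, $\chi=\infty$.*

*Proof.* The first claim follows from Theorem 2(a). For the second, Theorem 2(c) gives $s^*=\sigma\leqslant1$. In a tiling with $j\geqslant2$ tiles, the cut links connect all the tiles and each carries $Z$. Hence $\delta(\mathcal S)=s|\mathcal S|-(|\mathcal S|-1)$. These numbers are all nonnegative exactly when $s\geqslant1-1/j$. □

**Corollary 2.** *Given any undirected graph, one can construct in polynomial time a diagram as in Corollary 1 for which $\chi$ is its chromatic number. It is NP-hard to decide whether $s^*\leqslant2/3$.*

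*Proof.* For each vertex $i$ introduce an outcome $Y_i$ with parent $Z$, a design variable. For each edge $ij$ with $i<j$, introduce a treatment $X_{ij}$ and a latent variable $U_{ij}$, with

$$Y_i\leftarrow U_{ij}\to X_{ij}\to Y_j .$$

For $s<1$ the set $D$ is a single district. Since latent variables lie in the tiles of their children, a tile must have the form $A_I=\{Y_i:i\in I\}\cup\{U_{ij}:i\in I\}$ for a set $I$ of vertices.

If $I$ contains both ends of an edge $ij$, Lemma 1 applied to $X_{ij}$ shows that $A_I$ is inaccessible. Suppose instead that $I$ contains no edge. Delete the $Y_j$ with $j\notin I$, and then the $X_{ij}$ with $j\notin I$, by Rule 1. What remains outside $A_I$ consists of districts $\{U_{ij}\}$ or $\{U_{ij},X_{ij}\}$ with $i\notin I$, and Rule 2 removes these.

Tilings are therefore proper colourings. Three-colourability is NP-hard (Karp, 1972). □

Diagram (2) is the case of a single edge.

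These fractional exponents do not depend on knowing a distribution in advance. Suppose that $\chi\geqslant2$, and replace $Z$ by three parentless nodes of weight $1/3$, each with the same children as $Z$. The lower bound persists, because uniform distributions are a special case. For $s>1/2$, Bernstein's inequality shows that all three distributions can be estimated with uniformly small relative error. Weighting the observations by the inverse estimated densities then restores the estimator of Theorem 1(iii), changing its variance bound only by a constant factor.

### 4·3. *The number of levels of the small variables*

The lower bound chooses $m$ according to $s$, and this cannot be avoided. Consider

$$Z\to W,\qquad Z\to X,\qquad W\to X\to Y,\qquad W\leftarrow U\to Y,$$

with $Z$ a node of weight one, $W$ small and $U$ latent. Theorem 2(a) gives $s^*=1$.

However, $\theta=\mathrm{pr}(y\mid\check x)$ equals $\sum_w\mathrm{pr}(w\mid z)\,\mathrm{pr}(y\mid w,x,z)$ for every $z$. Clearing denominators, in the spirit of Mantel & Haenszel (1959), gives

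$$\theta\sum_z\mathrm{pr}(z)\prod_w\mathrm{pr}(w,x,z)=\sum_{z,w}\mathrm{pr}(w,z)\,\mathrm{pr}(w,x,y,z)\prod_{w'\neq w}\mathrm{pr}(w',x,z).$$

Both sums are probabilities of events concerning $m+1$ observations that agree on $Z$. The variance calculation at the end of the Appendix shows that they are estimated with vanishing relative error when $s>m/(m+1)$. A fixed $m$ thus allows a saving, which disappears as $m$ grows.

## 5. Discussion

The main limitation is that the criterion has not been proved sufficient in all diagrams. The unresolved cases combine cut links with links that have positive weight but are not heavy. A tiling may then be realised too rarely to reveal the dependence carried by the lighter links. Outside cases (a)–(c), Theorem 2 confines the exponent to $[\sigma,\tau]$ but need not determine it.

A second limitation is regularity. The lower bound holds for every $\Gamma>1$, and hence for every larger class of models. The upper bounds use the restriction, and we make no claim for nearly deterministic mechanisms.

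Finally, the results concern exponents. They say nothing about logarithmic factors or about accuracy above the threshold. The estimator in Theorem 1(iii) is explicit, but that in Theorem 1(ii) is not claimed to be computationally efficient.

## Appendix

### *Proof of Theorem 1(i)*

The overall plan is the moment-matching method (Wu & Yang, 2016; Zeng et al., 2024). The webs below are related to the inflations of Wolfe, Spekkens & Fritz (2019), and the box conditions to the no-signalling and independence conditions of Gisin et al. (2020). Lemma A1 adapts the theorem of Erdős, Lovász & Spencer (1979) on the independence of subgraph densities.

Let $C$ be a district of $D$ every tiling of which has a negative surplus; this includes the case where $C$ has no tiling. Give each latent variable weight $s+1$ and reveal it to the estimator. This changes neither the heavy links nor the surpluses, and can only make estimation easier.

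Choose $\gamma>0$ such that all heavy links have weight at least $s+\gamma$. Fix an integer $J>s/\gamma$, put $L=J|N|$, and fix an even $m>L|N|$. Write $[m]=\{1,\ldots,m\}$.

*Step 1: Webs and boxes.* A *web* is a finite set of vertices, each having a type in $N$, with the following additional structure. For each heavy link $e$, the vertices whose type lies in $e$ are partitioned into *cells*. Vertices sharing a cell are adjacent, and connectedness refers to this adjacency. A subset of the vertices inherits a web structure.

The web *of* a set $A\subseteq N$ has one vertex of each type in $A$. The two ends of each heavy link within $A$ share the cell of that link.

In a *labelled* web, each vertex of type $u$ has an output in $[m]$. It also has an input, which assigns an element of $[m]$ to each parent of $u$ in $N$. No relation between inputs and outputs is required.

A *box* is a real function $P$ on labelled webs with at most $L$ vertices, having three properties.

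(B1) It is invariant under isomorphism.

(B2) It is the product of its values on the connected components, and equals one on the empty web.

(B3) Summing over the output of a vertex gives its value on the web with that vertex deleted.

The *coordinates* of a box are its values on the isomorphism classes of connected labelled webs with no output equal to $m$. By (B2) and (B3) they determine the box.

A *system* of size $M$ consists of real numbers $p_u(b\mid a,r)$ that sum to one over $b\in[m]$. Here $u$ is a node, $a$ is an input, and $r$ assigns an element of $[M]$ to each heavy link at $u$. The numbers with $b<m$ are free parameters.

A system defines a box, as follows. Give the cells independent uniform values in $[M]$, and take the expectation of the product of $p_u(b\mid a,r)$ over the vertices. The coordinates of this box are polynomials in the parameters.

**Lemma A1.** *For some $M$, the map from parameters to coordinates has a Jacobian of full row rank at some point.*

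*Proof.* A node with no heavy link occurs only in connected webs with one vertex, whose coordinates are its own parameters. We may therefore disregard such nodes.

Let $H_1,\ldots,H_\ell$ be the labelled webs indexing the remaining coordinates. Let $T_H$ be the polynomial obtained by summing, instead of averaging, over the values of the cells. It is a constant multiple of the coordinate.

For size $L$ these polynomials are linearly independent. To see this, give distinct values to the distinct cells of each link in $H$. The resulting monomial determines $H$ up to isomorphism. It occurs in $T_{H'}$ only if $H$ arises from $H'$ by merging cells. In a nontrivial linear combination, take a web with nonzero coefficient and the largest number of cells. Its monomial cannot cancel.

There are thus parameter points $W_1,\ldots,W_\ell$ for which the matrix $\{T_{H_i}(W_j)\}$ is nonsingular. Take $M=\ell L$ and split $[M]$ into $\ell$ blocks of size $L$. Use the parameters $\lambda_jW_j$ when all entries of $r$ lie in block $j$, and zero otherwise. By connectedness,

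$$T_{H_i}=\sum_j\lambda_j^{|H_i|}\,T_{H_i}(W_j),$$

where $|H_i|$ is the number of vertices. The Jacobian with respect to $\lambda$ is nonsingular at $\lambda=(1,\ldots,1)$. □

*Step 2: A direction that changes the effect.* Let $\omega:[m]\to\{-1,1\}$ take each value equally often. For each node of $D\setminus Y$ choose one child in $D$, its successor.

For $u\in D$, let $\omega_u$ be the product of $\omega$ over the output of $u$ and its inputs from the nodes whose successor is $u$. On labellings of the web of $C$ define

$$\Delta=\prod_{u\in C}(\omega_u/m).$$

This sums to zero over the output of any one vertex.

Fix treatment values $x$. For a box $P$, put

$$\Theta(P)=\sum_{b\in[m]^D}\ \prod_{u\in Y}\omega(b_u)\prod_{C'}P(C';b,x). \tag{A1}$$

Here $C'$ ranges over the districts of $D$, and $P(C';b,x)$ is the value on the web of $C'$ with outputs and inputs read from $b$ and $x$.

Let $\Lambda$ be the expression (A1) with $\Delta$ in place of the factor for $C$. It is a polynomial in the parameters of a system. We check that it is not identically zero.

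Take $p_u=(1+\omega_u)/m$ for $u\in D\setminus C$. For uniform $b$ the $\omega_u$ are independent fair signs, and their product over $D$ is $\prod_{u\in Y}\omega(b_u)$. Hence

$$\Lambda=E\prod_{u\in D\setminus C}\omega_u(1+\omega_u)=1 .$$

A nonzero polynomial cannot vanish on an open set. By Lemma A1 we can therefore choose a system such that $\Gamma^{-1}<mp_u<\Gamma$ throughout, $\Lambda\neq0$, and the Jacobian has full row rank. Call its box $P^0$. By the inverse function theorem, every box sufficiently close to $P^0$ comes from a system obeying the same bounds.

*Step 3: Extending the perturbation.* We define a box $P^\eta$ by induction on the number of vertices. On disconnected webs use (B2). On the web of $C$ put $P^\eta=P^0+\eta\Delta$.

Consider any other connected web, with given inputs. Let $*$ be the least element of $[m]$ that occurs in none of those inputs. It exists because $m>L|N|$. Put $P^\eta=P^0$ when no output equals $*$, and determine the remaining values by (B3).

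This last prescription is consistent. A real array indexed by the outputs is specified, freely and uniquely, by the values of all its marginal arrays at arguments avoiding $*$. This follows by inclusion and exclusion. We take the proper marginals from the smaller webs, where they are mutually compatible by induction.

Induction also shows that $P^\eta=P^0$ on every web having no subweb isomorphic to the web of $C$. Since $\Delta$ has zero marginals, (B3) holds on the web of $C$ as well. The construction respects isomorphisms, so $P^\eta$ is a box.

The box $P^\eta$ is continuous in $\eta$, equals $P^0$ at $\eta=0$, and satisfies

$$\Theta(P^\eta)-\Theta(P^0)=\eta\Lambda .$$

Fix $\eta\neq0$ so small that $P^\eta$ comes from a system obeying the bounds of Step 2.

*Step 4: Two priors.* Each of the two systems defines a random regular model. Write the value of a variable $v$ as a pair, consisting of a *symbol* in $[m]$ and an *index* with $\lceil k^{\alpha_v}\rceil$ possible values.

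For each heavy link $e$ draw a table, with one independent uniform element of $[M]$ for each configuration of the indices of $S_e$. Given the tables, the model is as follows. Every variable has an independent uniform index. The symbol of node $u$ is drawn from $p_u(\cdot\mid a,r)$, where $a$ lists the symbols of its parent nodes and $r$ lists the table entries for its heavy links. The symbols of design variables are uniform and are ignored.

Because $S_e\subseteq\mathrm{fa}(u)$ for each link $e$ at $u$, this is a model on $G$. It is regular because $q_u=mp_u$.

The contrast $\sum_y\mathrm{pr}(y\mid\check x)\prod_{u\in Y}\omega(y_u)$ has prior mean $\Theta(P^0)$ or $\Theta(P^\eta)$, respectively. It is an average, over index configurations, of a bounded function of the table entries that they select. Two independent configurations select a common entry with probability $O(k^{-s})$. The prior variance of the contrast therefore tends to zero.

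*Step 5: The samples cannot be distinguished.* The indices of the sample have the same distribution under both priors. They define a web with vertices $(i,u)$, for observations $i$ and nodes $u$. Vertices share a cell of $e$ when their observations have the same indices on $S_e$.

Join two observations if they have vertices in a common cell. The expected number of trees on $J+1$ observations is

$$O\{n^{J+1}k^{-J(s+\gamma)}\}=o(1).$$

With probability tending to one, then, each component of the sample web has at most $L$ vertices.

Every tiling of $C$ has a collection $\mathcal S$ with negative surplus. The probability that the indices realise that tiling is $O(k^{\delta(\mathcal S)})=o(1)$. There are finitely many tilings. Fix indices for which the components have at most $L$ vertices and no tiling of $C$ is realised.

Call a labelled subweb with at most $L$ vertices *coherent* if it satisfies two conditions.

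1. The types that it takes from each observation form an accessible set, possibly empty.
2. Whenever it contains $(i,v)$ and $(i,u)$ with $v\to u$, the input of $(i,u)$ from $v$ equals the output of $(i,v)$.

We claim that $P^\eta=P^0$ on coherent subwebs, and argue by induction on the number of vertices.

A component of a coherent subweb takes from each observation a union of districts of an accessible set. It is therefore coherent, by Rule 2. By (B2) we need consider only connected subwebs. Such a subweb is not isomorphic to the web of $C$, for otherwise its observations would realise a tiling.

Now use a second induction, on the number of outputs equal to $*$. If there are none, the claim holds by construction. Otherwise choose a vertex with output $*$. Since $*$ is not an input, condition 2 shows that this vertex has no child from its own observation in the subweb. Changing its output preserves coherence, and so does deleting it, by Rule 1.

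By (B3), the value on the subweb equals the value after this deletion, minus the values for the other $m-1$ outputs of the vertex. All these terms agree for $P^\eta$ and $P^0$ by induction. This proves the claim.

Given the indices, the probability of any array of node symbols is a product of box values on the components of the sample web. These components are coherent, so the probability is the same under both priors.

The two distributions of the sample thus have total variation distance tending to zero. By Step 4, the contrast converges in probability to different constants under the two priors. A uniformly consistent estimator would distinguish them, so none exists. □

### *Proof of Theorem 1(ii)*

We use a minimum distance estimator (Yatracos, 1985), and an orthogonality argument from the theory of hypergraph limits (Tao, 2007; Elek & Szegedy, 2012).

Call a set of variables *light* if its weight is less than $s$. A *test* is a product, over the light sets $S$, of functions of $S$ with values $\pm1$. The logarithm of the number of tests is $o(n)$. By Hoeffding's inequality, their sample means are simultaneously and uniformly consistent.

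Choose a regular model that minimises, to within $1/k$, the largest discrepancy between its test means and the sample means. Report its effect.

If this estimator is not uniformly consistent, there are two sequences of regular models whose test means differ uniformly by $o(1)$, but for which some probability (3) differs by at least a fixed amount. Denote their factors by $Q_A$ and $Q'_A$. We may give the two models the same latent state spaces, by adjoining to each latent variable an ignored uniform coordinate.

Fix a nonprincipal ultrafilter on the sequence. On uniformly bounded sequences of functions put $\langle f,g\rangle=\lim\int fg$, and form the associated Hilbert space. Multiplication by a bounded sequence is a bounded operator on it. The operation $E_S$ of averaging out all variables outside $S$ is an orthogonal projection.

For $A\subseteq N$, an *$A$-product* is a product of functions bounded by one, with one factor for each light set and one for each family of a member of $A$. Let $\mathcal A_A$ be the algebra of sequences of linear combinations of $A$-products whose absolute coefficients have bounded sum. Let $\mathcal H_A$ be its closure, and let $\pi$ be the projection on $\mathcal H_\emptyset$.

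**Lemma A2.** *Let $A$ and $B$ be disjoint, with no heavy link between them. If $f\in\mathcal H_A$ and $\pi f=0$, then $f$ is orthogonal to $\mathcal H_B$.*

*Proof.* Add the members of $B$ one at a time. Suppose that $f\perp\mathcal H_{B'}$, and let $S=\mathrm{fa}(v)$ for the next member $v$. Let $\varphi$ be a sequence of $B'$-products.

The set $S$ meets the family of each member of $A$ in a light set. Fixing the variables outside $S$ therefore turns an $A$-product multiplied by $\varphi$ into a $B'$-product. By linearity and continuity, $E_S(f\varphi)\in\mathcal H_{B'}$. Consequently

$$\|E_S(f\varphi)\|^2=\langle f,\ \varphi E_S(f\varphi)\rangle=0 .$$

Thus $f\perp\varphi g$ for every bounded sequence $g$ of functions of $S$. Since $f$ can be approximated by bounded sequences and $\varphi,g$ are arbitrary, this orthogonality is uniform over such products. It therefore extends to $\mathcal H_{B'\cup\{v\}}$. □

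Say that $A$ is *matched* if $\pi(Q_A-Q'_A)=0$. By multilinearity, agreement on tests implies that $N$ is matched. We need three facts.

First, let $F$ be matched and let $v$ have no child in $F$. Then $F\setminus\{v\}$ is matched. Indeed, averaging over $v$ sends $Q_F$ to $Q_{F\setminus\{v\}}$, is self-adjoint, and preserves $\mathcal H_\emptyset$.

Secondly, let $A$ and $B$ be as in Lemma A2, with $B$ matched. Then $A$ is matched if and only if $A\cup B$ is. To prove this, put $h=Q_A-Q'_A$. For $\varphi\in\mathcal A_\emptyset$, two applications of the lemma give

$$\langle Q_{A\cup B}-Q'_{A\cup B},\varphi\rangle=\langle h,\varphi Q_B\rangle+\langle Q_B-Q'_B,\varphi Q'_A\rangle=\langle\pi h,\varphi Q_B\rangle .$$

If $\pi h=0$, the left side vanishes. Conversely, if the left side always vanishes, let $\varphi$ tend to $\pi h$. Then $0=\langle\pi h,Q_B\pi h\rangle\geqslant\Gamma^{-|N|}\|\pi h\|^2$.

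Thirdly, if such a union $A\cup B$ is matched, then so are $A$ and $B$. Use induction on the size of the union. Its last node in a causal ordering lies in $A$, say. Deleting that node, the first fact and the induction hypothesis show that $B$ is matched. The second fact then applies to $A$.

The first and third facts show that every accessible set is matched. In particular each district of $D$ is matched, and hence so is $D$, by the second fact. Since $X\cup Y$ is light, the probabilities (3) have the same limits in the two sequences. This is a contradiction. □

### *Proof of Theorem 1(iii)*

The estimator is a $U$-statistic on matched observations. Related statistics are used by Robins et al. (2008), and thresholds of the form $k^{1-1/j}$ occur in the estimation of power sums (Acharya et al., 2017).

Under the hypothesis, two disjoint sets of nodes with no heavy link between them have no large variable common to their families. Write $\bar Q_A$ for the average of $Q_A$ over the large variables. For two such sets, $\bar Q_{A\cup B}=\bar Q_A\bar Q_B$. Also, each $\bar Q_A$ lies between $\Gamma^{-|N|}$ and $\Gamma^{|N|}$.

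We first show that every accessible set $A$ has a weight $\psi_A$ satisfying

$$E(\psi_Ag)=\int Q_A\,g\qquad\text{for all functions }g\text{ of }\mathrm{fa}(A). \tag{A2}$$

This weight is a bounded function of the small variables and can be estimated uniformly consistently. Taking $g$ to be an indicator, $\bar Q_A$ can then be estimated uniformly consistently too.

Start with $\psi_N=1$. Rule 1 preserves (A2) with the same weight. For Rule 2, let $F=A\cup B$, where $B$ is the deleted district, and put $\psi_A=\psi_F/\bar Q_B$. Averaging first over the large variables of $\mathrm{fa}(B)$ verifies (A2).

To estimate $\bar Q_B$, list $F$ in causal order as $v_1,v_2,\ldots$, with initial segments $F_i$. These segments are obtained from $F$ by Rule 1. As in Tian & Pearl (2002),

$$\bar Q_B=\prod_{i:\,v_i\in B}\bar Q_{F_i}/\bar Q_{F_{i-1}},$$

and every factor on the right is estimable. This establishes (A2).

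Now let $A_1,\ldots,A_j$ tile a district $C$ of $D$, with positive surpluses. By Lemma 1, a large node in $\mathrm{fa}(A_i)$ belongs to $A_i$. Any large variable shared by the families of two tiles is therefore a design variable.

For a collection $\mathcal S$ of tiles and a large design variable $z$, let $n_z(\mathcal S)$ count the tiles $A_i\in\mathcal S$ with $z\in\mathrm{fa}(A_i)$. Any two such tiles are joined by a cut link carrying $z$, so

$$|\mathcal S|-c_z(\mathcal S)=\{n_z(\mathcal S)-1\}_+ .$$

Assign independent observations $O_1,\ldots,O_j$ to the tiles. Define

$$K_{\mathcal S}=\prod_zk_z^{\{n_z(\mathcal S)-1\}_+}\,I\{\text{the observations of those }n_z(\mathcal S)\text{ tiles agree on }z\},$$

where the product is over the large design variables. Let $K$ denote this quantity for the collection of all the tiles.

Fix values $b$ of the small variables, and let $\ell_i$ be the number of small variables in $\mathrm{fa}(A_i)$. Put

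$$h=K\prod_{i=1}^jm^{\ell_i}\,\psi_{A_i}(O_i)\,I(O_i\text{ agrees with }b\text{ on those }\ell_i\text{ variables}).$$

Applying (A2) to each observation gives $E(h)=\bar Q_C(b)$.

Split the sample into $j$ parts of nearly equal size, and average $h$ over all choices of one observation from each part. Write $O_{\mathcal S}$ for the observations assigned to $\mathcal S$. We have $|h|=O(K)$ and $E(K\mid O_{\mathcal S})=K_{\mathcal S}$. Grouping pairs of terms by the observations that they share bounds the variance by a constant multiple of

$$\sum_{\mathcal S\neq\emptyset}n^{-|\mathcal S|}E(K_{\mathcal S}^2)=O\Big(\sum_{\mathcal S\neq\emptyset}k^{-\delta(\mathcal S)}\Big)=o(1).$$

The corresponding average of $K$ has mean one. Replacing the weights by their estimates therefore changes the result by $o_p(1)$, uniformly over regular models.

Each $\bar Q_C$ is thus estimated uniformly consistently. Their product is $\bar Q_D$, and (3) completes the proof. □

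## References

Acharya, J., Orlitsky, A., Suresh, A. T. & Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Info. Theory* **63**, 38–56.

Bhattacharyya, A., Gayen, S., Kandasamy, S., Raval, V. & Vinodchandran, N. V. (2021). Efficient inference of interventional distributions. arXiv:2107.11712.

Choo, D., Squires, C., Bhattacharyya, A. & Sontag, D. (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

Elek, G. & Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.* **231**, 1731–72.

Erdős, P., Lovász, L. & Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, pp. 165–72. New York: Academic Press.

Gisin, N., Bancal, J.-D., Cai, Y., Remy, P., Tavakoli, A., Zambrini Cruzeiro, E., Popescu, S. & Brunner, N. (2020). Constraints on nonlocality in networks from no-signaling and independence. *Nature Commun.* **11**, 2378.

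Huang, Y. & Valtorta, M. (2006). Pearl's calculus of intervention is complete. In *Proc. 22nd Conf. Uncertainty in Artificial Intelligence*, pp. 217–24.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. New York: Plenum.

Mantel, N. & Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Nat. Cancer Inst.* **22**, 719–48.

Pearl, J. (1995). Causal diagrams for empirical research (with Discussion). *Biometrika* **82**, 669–710.

Robins, J. M., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

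Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proc. 21st Nat. Conf. Artificial Intelligence*, pp. 1219–26.

Tao, T. (2007). A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma. *J. Anal. Math.* **103**, 1–45.

Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. In *Proc. 18th Nat. Conf. Artificial Intelligence*, pp. 567–73.

Wolfe, E., Spekkens, R. W. & Fritz, T. (2019). The inflation technique for causal inference with latent variables. *J. Causal Inference* **7**, 20170020.

Wu, Y. & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Info. Theory* **62**, 3702–20.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–74.

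Zeng, Z., Balakrishnan, S., Han, Y. & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
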